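\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\I{\mathcal{I}}
\def\bP{\mathbf{P}}

\begin{document}

\title[Estimating a Discontinuous Reaction]
{A Hurst Threshold and an Exact Lower Bound for Estimating the Strength of a Discontinuous Reaction in a Heat Equation with Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coefficient of a reaction term is estimated from $N$ Fourier modes of a stochastic heat equation on the circle, started from zero and observed on a fixed time interval. The reaction is known, bounded, and piecewise Lipschitz with finitely many jumps. The noise is additive, spatially white, and has a known Hurst parameter $H\in(1/2,1)$ in time. Consistent estimation is shown to be possible if and only if $H\geq3/4$ and the reaction jumps at zero. In that case the optimal rate is $N^{(4H-3)/(8H-2)}$ for $H>3/4$ and $\sqrt{\log N}$ for $H=3/4$. The exact local asymptotic minimax bound is found, and an explicit estimator attains it. For linear diagonalizable equations, by contrast, neither the condition for consistency nor the rate involves $H$.
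\end{abstract}

\maketitle

\section{Introduction}

A parameter can be recovered from one trajectory on a fixed time interval only if its different values produce mutually singular laws. When this happens for a stochastic partial differential equation, the next question is how fast information accumulates as more Fourier modes are observed.

For linear diagonalizable equations
$$
du+(\mathcal A_0+\theta\mathcal A_1)u\,dt=dW^H
$$
with elliptic operators, both questions are decided by the orders. Let $d$ be the space dimension, $2m$ the order of the equation, and $m_1$ the order of $\mathcal A_1$. For $H=1/2$, Huebner and Rozovskii \cite{HR} showed that the maximum likelihood estimator is consistent exactly when
\begin{equation}\label{order}
m_1\geq m-d/2 .
\end{equation}
Cialenco, Lototsky and Posp\'{\i}\v{s}il \cite{CLP} proved that the condition and the rate remain the same for every $H\in[1/2,1)$. Other estimators for linear equations with fractional noise are due to K\v{r}\'{\i}\v{z} \cite{K} and K\v{r}\'{\i}\v{z} and \v{S}nup\'arkov\'a \cite{KS}. For Wiener noise, the diffusivity of semilinear equations is estimated in \cite{CG,PS}, and lower bounds for linear equations are given in \cite{PR}. A reaction term in a one-dimensional heat equation violates \eqref{order}, and it is usually estimated with the help of another limit, such as small diffusivity \cite{GR}.

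We show that the order condition, and the absence of $H$ from the results of \cite{CLP}, do not extend to nonlinear terms, even bounded terms of order zero. The example is
\begin{equation}\label{eq}
du=\big(u_{xx}+\theta f(u)\big)dt+dW^H,\qquad u(0)=0,\quad 0\le t\le T,
\end{equation}
on $\mathbb T=\R/2\pi\mathbb Z$, with $\theta\in\R$ unknown. Here $W^H=\sum_{j\in\mathbb Z}w_j^He_j$, the $w_j^H$ are independent fractional Brownian motions, $e_j(x)=\cos jx+\sin jx$, and
\begin{equation}\label{f}
f=f_0+\sum_{i=1}^k b_i\mathbf 1_{(a_i,\infty)},
\end{equation}
where $f_0$ is bounded and Lipschitz, $k\geq0$, the $a_i$ are distinct, and $b_i\neq0$. Both $f$ and $H$ are known. Throughout, $\xi$ is a standard normal variable independent of $u$, consistency means convergence in probability, and
$$
s=H-\frac12,\quad \alpha=H-\frac14,\quad \sigma=\frac s\alpha,\quad
\kappa=\sigma-\frac12=\frac{4H-3}{8H-2}.
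$$

\begin{theorem}\label{main}
Let $1/2<H<1$ and let $f$ have the form \eqref{f}. Equation \eqref{eq} has a weak solution, unique in law.

{\rm(a)} If $H<3/4$, or if $f$ is continuous at $0$, then no consistent estimator of $\theta$ exists, even when all of $u$ is observed.

{\rm(b)} If $H\geq3/4$ and $f$ jumps at $0$, then the estimator \eqref{MLE}, based on the modes $|j|\le N$, satisfies $r_N(\widehat\theta_N-\theta)\to\xi/\sqrt{\I}$ in distribution. Here $0<\I<\infty$ almost surely, and
\begin{align*}
r_N&=N^{\kappa},& \I&=C_H\sum_i b_i^2\int_0^T\sum_{x:\,u(t,x)=a_i}|u_x(t,x)|^{-2\sigma}dt&&(H>3/4),\\
r_N&=\sqrt{\log N},& \I&=C_{3/4}\sum_i b_i^2\,L(a_i)&&(H=3/4),
\end{align*}
with the constants \eqref{CH} and the local time $L$ from \eqref{loc}.

{\rm(c)} Under the assumptions of {\rm(b)}, at every $\theta$, no estimator based on these modes has a smaller local asymptotic minimax risk, in the sense of Theorem \ref{lower}.
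\end{theorem}

Informally, a drift is detected against fractional noise when it fails to have $s$ square integrable time derivatives. In time $h$, the solution crosses a jump of $f$ on a set of measure about $h^\alpha$. Hence the relevant integral is $\int_0 h^{\alpha-1-2s}dh$, which diverges when $H\geq3/4$. The first $N$ modes resolve the crossings down to $h^\alpha\approx1/N$, and this gives the rate.

Girsanov's theorem was applied to the heat equation with fractional noise and irregular drift by Nualart and Ouknine \cite{NO}. Sufficient conditions for a discontinuous function of a random path to have fractional Sobolev regularity are given in \cite{CLV,HTV}. Part (a) uses these ideas. Parts (b) and (c) concern the range where that regularity fails, and require the exact rate of failure under spatial projection. Conditioning slightly in the past, as we do in the appendix, is a known device; see \cite{MP}. For the approximation of local times by crossings, see \cite{AW,J}.

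\section{The Heat Equation with Bounded Drift and Additive FBM}

We give $\mathbb T$ the measure $dx/2\pi$ and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2(\mathbb T)$. Put $g_j=(g,e_j)$, let $P_N$ be the projection on the modes $|j|\le N$, with $P_\infty=I$, and let $S(t)e_j=e^{-j^2t}e_j$. Time increments are denoted by $\Delta_hg(t)=g(t+h)-g(t)$. For $0<a<1$, define $\gamma(a)=\Gamma(2a+1)\sin\pi a$, so that
\begin{equation}\label{gam}
\int_0^\infty|e^{iy}-1|^2y^{-1-2a}dy=\pi/\gamma(a).
\end{equation}
The transformation
$$
(\mathcal Ky)(t)=\frac1{\sqrt{\gamma(H)}\,\Gamma(1-s)}\int_0^tr^s\,d_r\Big(\int_0^rq^{-s}(r-q)^{-s}dy(q)\Big)
$$
takes $w^H_j$ to a standard Brownian motion $B_j$ and has a non-anticipating inverse \cite{NVV}. We work with a filtration $(\F_t)$, satisfying the usual conditions, in which the $B_j$ are independent Brownian motions. Let $X_j(t)=\int_0^te^{-j^2(t-r)}dw_j^H(r)$ and $X=\sum X_je_j$. Consider a process
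\begin{equation}\label{mild}
u=X+V,\qquad V(t)=\int_0^tS(t-r)G(r)\,dr,\qquad\|G(r)\|\le K,
\end{equation}
where $G$ is progressively measurable and $K$ is not random.

\begin{definition}
A weak solution of \eqref{eq} is a continuous adapted process, on some such filtered space, satisfying \eqref{mild} with $G=\theta f(u)$.
\end{definition}

The constants $c,C>0$ depend on the drift only through $K$. The letters $\zeta,\zeta',\zeta_x$ stand for elements of the Gaussian space of the noise with variance at most one. Put $d_j(h)=\min(h,j^{-2})^{2H}$. A functional $\ell g=\sum c_jg_j$ is \emph{admissible} if $\sum|c_j|^2d_j(T)<\infty$.

\begin{lemma}\label{var}
For a real admissible $\ell$,
\begin{gather*}
\E|\ell\Delta_hX(t)|^2+|\ell\Delta_hV(t)|^2\le C\sum c_j^2d_j(h),\\
\mathrm{Var}\big(\ell X(t+h)\,|\,\F_t\big)\geq c\sum c_j^2d_j(h).
\end{gather*}
Also, $\sup_x|\Delta_hV|\le Ch^{3/4}$ and $\sup_x|(I-P_N)V|\le CN^{-3/2}$.
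\end{lemma}

\begin{proof}
We have $\Delta_hX_j(t)=\int\varphi_j\,dw_j^H$ and $\Delta_hV_j(t)=\int\varphi_jG_j\,dr$, where
$$
\varphi_j(r)=e^{-j^2(t+h-r)}\mathbf 1_{(t,t+h]}(r)+(e^{-j^2h}-1)e^{-j^2(t-r)}\mathbf 1_{[0,t]}(r).
$$
The upper bound for $X$ follows from the inequality \cite{MMV}
\begin{equation}\label{MMV}
\E\Big(\int\varphi\,dw^H\Big)^2\le C\|\varphi\|_{L_{1/H}}^2 .
\end{equation}
The two pieces of $\varphi_j$ are bounded by $Cd_j(h)^{1/2}q^{-H}$, with $q=t+h-r$ and $q=t-r$ respectively. The Cauchy--Schwarz inequality in $j$, followed by integration in $q$, gives the bound for $\ell\Delta_hV$. The last two bounds follow in the same way, by integrating $q^{-1/4}\min(1,h/q)$ and $q^{-1/4}e^{-N^2q/2}$.

For the lower bound, realize $w^H$ in the Mandelbrot--Van Ness form
\begin{equation}\label{MvN}
\int\varphi\,dw^H=c\int_\R\Big(\int_q^\infty\varphi(p)(p-q)^{s-1}dp\Big)d\widetilde B(q).
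\end{equation}
The past of the Brownian motion $\widetilde B$ contains that of $w^H$, so conditioning on it can only decrease the variance. For $X_j(t+h)$, the inner integral is at least $c(t+h-q)^s$ when $0<t+h-q\le\min(h,j^{-2})$. Squaring and integrating gives $c\,d_j(h)$.
\end{proof}

Note that $\sum_jd_j(h)\asymp h^{2\alpha}$. Apply the lemma to point values, to derivatives in $x$, and to their differences. Kolmogorov's criterion shows that $u$ is jointly continuous and, uniformly in $x$, H\"older in $t$ of every order below $\alpha$. If $H>3/4$, then $u_x$ exists and is jointly H\"older continuous.

The next lemma allows Gaussian computations to be used for $u$. Related density bounds for perturbed Gaussian Volterra processes appear in \cite{AGRT}.

\begin{lemma}\label{dens}
Let $\ell$ be admissible with values in $\R^n$, $n\le2$, and let the covariance matrix $\Sigma$ of $\ell X(t)$ be invertible. For every Borel $g\geq0$,
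$$
\E\big[e^{2|\zeta|+2|\zeta'|}g(\ell u(t))\big]\le C(\det\Sigma)^{-1/2}\int_{\R^n}g .
$$
\end{lemma}

\begin{proof}
First omit the exponential. Let $t_l=t-2^{-l}t$, and let $\Sigma_l$ be the conditional covariance of $\ell X(t)$ given $\F_{t_l}$. Then $\ell u(t)=\sum_{l\geq0}(\xi_l+\eta_l)$, where $\xi_l\sim\mathcal N(0,\Sigma_l-\Sigma_{l+1})$ is independent of $\F_{t_l}$ and $\eta_l=\ell\int_{t_l}^{t_{l+1}}S(t-r)G\,dr$. Both are $\F_{t_{l+1}}$-measurable. For $h=t-t_{l+1}$ and $y\in\R^n$, Lemma \ref{var} gives
$$
|y\cdot\eta_l|\le Kh\Big(\sum_j(y\cdot c_j)^2e^{-2j^2h}\Big)^{1/2}\le Ch^{1-H}(y\cdot\Sigma_{l+1}y)^{1/2}.
$$
Thus $|\Sigma_{l+1}^{-1/2}\eta_l|\le\varepsilon_l:=C2^{-l(1-H)}$. Write $p_A$ for the $\mathcal N(0,A)$ density. Since $|y-\eta|^2\geq|y|^2/(1+\varepsilon)-|\eta|^2/\varepsilon$,
$$
p_A(y-\eta_l)\le e^{2\varepsilon_l}p_{(1+\varepsilon_l)A}(y)\qquad\text{whenever }A\geq\Sigma_{l+1}.
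$$
If the $\eta_l$ with $l\geq M$ are deleted, the sum has density $\E p_{\Sigma_M}(y-\sum_{l<M}(\xi_l+\eta_l))$. For $l=M-1,\dots,0$, remove $\eta_l$ by the last inequality and then integrate out $\xi_l$. This replaces $A$ by $(1+\varepsilon_l)A+\Sigma_l-\Sigma_{l+1}\geq\Sigma_l$. The density is therefore at most $e^{2\sum\varepsilon_l}(\det\Sigma)^{-1/2}$, and the bound survives the limit $M\to\infty$.

Finally, bound the exponential by the sum of the four terms $e^{\pm2\zeta\pm2\zeta'}$. Up to a bounded factor, each is a Cameron--Martin density. Under the corresponding measure, $X$ is shifted by a deterministic function and $G$ remains bounded and adapted, so the first part applies.
\end{proof}

We will often combine Lemma \ref{dens} with the inequality
\begin{equation}\label{ind}
\mathbf 1\{|y|\le\delta(1+|\zeta|)\}\le e^{1+|\zeta|-|y|/\delta}.
\end{equation}

\begin{theorem}
For $1/2<H<1$, $f$ as in \eqref{f}, and every $\theta$, equation \eqref{eq} has a weak solution.
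\end{theorem}

\begin{proof}
Mollify $f$ and solve by Picard iteration to get $u^{(n)}=X+V^{(n)}$. The $V^{(n)}$ are equicontinuous by Lemma \ref{var}. By Skorokhod's theorem we may assume that a subsequence of $(u^{(n)},X,B)$ converges almost surely. The limiting $B_j$ are Brownian motions in the joint filtration. The bound of Lemma \ref{dens} passes to the limit $u$, so $u(t,x)$ is a continuity point of $f$ for almost all $(t,x,\omega)$. Dominated convergence gives \eqref{mild} with $G=\theta f(u)$.
\end{proof}

\section{The Estimator and its Optimality}

Let $u$ be any weak solution and $\bP^\theta$ its law; Lemma \ref{lik} will show that the law does not depend on the choice. In particular, $\bP^0$ is the law of $X$.

Extend bounded functions $g:(0,T)\to L_2(\mathbb T)$ by zero to $\R$. Let $D^r$ be the Riemann--Liouville derivative in time, with Fourier multiplier $(i\omega)^r$. By \eqref{gam},
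$$
|g|_r^2:=\int_0^\infty h^{-1-2r}\int_\R\|\Delta_hg\|^2dt\,dh=\frac{\pi}{\gamma(r)}\int_\R\|D^rg\|^2dt .
$$
If $|g|_s<\infty$, then $\mathcal K\int_0^\cdot g=\int_0^\cdot\D g$, where
$$
\D g=\gamma(H)^{-1/2}\,t^sD^s(t^{-s}g)\,\mathbf 1_{(0,T)} .
$$
Put $\langle g,g'\rangle_*=\int_0^T(\D g,\D g')dt$, with norm $\|\cdot\|_*$.

Marchaud's formula gives $\gamma(H)^{1/2}\D g=D^sg+Rg$, where
$$
Rg(t)=\frac s{\Gamma(1-s)}\int_0^{t}\frac{1-(t/r)^s\mathbf 1_{\{t<T\}}}{(t-r)^{1+s}}\,g(r)\,dr .
$$
For $t<T$ the kernel is at most $Ct^{s-1}r^{-s}(t-r)^{-s}$ in absolute value. H\"older's inequality then yields $\|Rg\|_{L_2}\le C\|g\|_{L_p}$ for a large finite $p$, the norms being taken in time. With $\beta^2=\gamma(s)/(\pi\gamma(H))$ and small $\eta>0$, Plancherel's theorem gives
\begin{gather}
\big|\,\|g\|_*-\beta|g|_s\big|\le C\|g\|_{L_p},\label{norm}\\
|\langle g,g'\rangle_*|\le C\big(|g|_{s+\eta}|g'|_{s-\eta}+\|g\|_{L_p}|g'|_s+\|g\|_*\|g'\|_{L_p}\big).\label{bil}
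\end{gather}
Set $v^2=\pi\gamma(H)/(\sqrt2\,\gamma(\alpha))$. The constants in Theorem \ref{main} are
\begin{equation}\label{CH}
C_H=\frac{\beta^2\,\E|v\xi|^{2\sigma}}{4\pi\alpha\kappa\,\gamma(\sigma)}\quad(H>3/4),\qquad C_{3/4}=2\beta^2\,\E|v\xi| .
\end{equation}

Define $u^\circ=P_Nu+(I-P_N)X$, which has the form \eqref{mild}, and
$$
F=f(u),\qquad F^N=f(P_Nu),\qquad F^\circ=f(u^\circ).
$$
Let $Q,Q^N,Q^\circ$ be the images of these three processes under $\D P_N$. The processes $Q^N$ and $Z_j=\mathcal K\big(u_j+j^2\int_0^\cdot u_j\big)$, $|j|\le N$, are computed from the observed modes. When $|P_NF|_s<\infty$,
$$
dZ_j=\theta Q_j\,dt+dB_j,\qquad|j|\le N .
$$
Our estimator is
\begin{equation}\label{MLE}
\widehat\theta_N=\frac{\sum_{|j|\le N}\int_0^TQ_j^N\,dZ_j}{\sum_{|j|\le N}\int_0^T(Q_j^N)^2dt},
\end{equation}
with $0/0=0$. It maximizes the likelihood of the Galerkin approximation of \eqref{eq}. For $f(a)=a$ it is the estimator of \cite{CLP}; the substitution of $P_Nu$ in the nonlinearity follows \cite{CG}.

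The proofs rest on the following estimates, established in the appendix. For all $H\in(1/2,1)$,
\begin{equation}\label{E0}
\E\int_\R\|\Delta_hF\|^2dt\le Ch^\alpha .
\end{equation}
For $H\geq3/4$, the processes $P_NF$, $P_NF^N$, $P_NF^\circ$ have finite $|\cdot|_s$, and
\begin{gather}
\E\|P_N(F-F^\circ)\|_*^2\to0\quad\text{uniformly for bounded }\theta,\label{E1}\\
\|P_N(F-F^N)\|_*+|\langle P_NF^N,P_N(F-F^N)\rangle_*|=o_{\PP}(r_N),\label{E2}\\
r_N^{-2}\|P_NF\|_*^2\to\I<\infty\quad\text{in probability}.\label{E3}
\end{gather}
Moreover, $\I>0$ almost surely if $f$ jumps at $0$.

The likelihood of the observed modes involves a nonlinear filter. We avoid it by revealing the noise in the remaining modes, that is, by observing $u^\circ$. Consider the functional of $u^\circ$
$$
\Lambda_N^\theta=\exp\Big(\theta\int_0^T(Q^\circ,dZ)-\frac{\theta^2}2\int_0^T\|Q^\circ\|^2dt\Big)
$$
and the measure $\Pi_N^\theta=\Lambda_N^\theta\bP^0$, whose mass is at most one.

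\begin{lemma}\label{lik}
If $H<3/4$ or $f$ has no jumps, then $\bP^\theta=\Pi_\infty^\theta$, and this measure is equivalent to $\bP^0$. If $H\geq3/4$, the total variation distance between $\Pi_N^\theta$ and the law of $u^\circ$ tends to zero, uniformly for bounded $\theta$. In all cases the solution is unique in law.
\end{lemma}

\begin{proof}
In the first case take $N=\infty$, so that $u^\circ=u$. Then $|F|_s<\infty$ for every $\theta$. This follows from \eqref{E0} and $\alpha>2s$ if $H<3/4$, and from the H\"older continuity of $u$ if $f$ has no jumps.

In both cases put $\mathcal E=\exp(-\theta\int(Q,dB)-\frac{\theta^2}2\int\|Q\|^2dt)$. Stop when $\int\|Q\|^2dt$ reaches $M$, apply Girsanov's theorem, and let $M\to\infty$. This gives $\E[\mathcal E g(u^\circ)]\le\int g\,d\bP^0$ for $g\geq0$. Hence the law of $u^\circ$ under $\mathcal E\Lambda_N^\theta\PP$ is dominated by $\Pi_N^\theta$. Now
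$$
\mathcal E\Lambda_N^\theta=\exp\Big(\theta\int_0^T(Q^\circ-Q,dB)-\frac{\theta^2}2\int_0^T\|Q^\circ-Q\|^2dt\Big).
$$
In the first case this equals $1$. In the second it tends to $1$ in probability by \eqref{E1}, hence in $L_1$ because its mean is at most one, uniformly for bounded $\theta$. Since the mass of $\Pi^\theta_N$ is at most one, the first two assertions follow. They determine the law of $P_nu$ for every $n$, because $P_nu=P_nu^\circ$ for $N\geq n$.
\end{proof}

\begin{theorem}
If $1/2<H<3/4$, or if $f$ is continuous at $0$, then no sequence of functions of $u$ is consistent at two different values of $\theta$.
\end{theorem}

\begin{proof}
For $H<3/4$ the laws are equivalent. If $f$ is continuous at $0$, it agrees on some $[-\delta,\delta]$ with a bounded Lipschitz function. By Gronwall's inequality, the two corresponding solutions with the same noise coincide until $\sup_x|u|$ reaches $\delta$. By Lemma \ref{lik}, the restrictions of all $\bP^\theta$ to $\{\sup_{t,x}|u|<\delta\}$ are equivalent. They are not zero, since a centered Gaussian measure charges every ball around the origin.
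\end{proof}

\begin{theorem}\label{clt}
If $H\geq3/4$ and $f$ jumps at $0$, then $r_N(\widehat\theta_N-\theta)\to\xi/\sqrt\I$ stably in distribution.
\end{theorem}

\begin{proof}
By \eqref{MLE}, when the denominator is positive,
$$
\widehat\theta_N-\theta=\frac{\int_0^T(Q^N,dB)+\theta\langle P_NF^N,P_N(F-F^N)\rangle_*}{\|P_NF^N\|_*^2}.
$$
Let $M_N(t)=r_N^{-1}\int_0^t(Q,dB)$. By \eqref{E2} and \eqref{E3}, $\langle M_N\rangle_T\to\I$ and
\begin{equation}\label{lin}
r_N(\widehat\theta_N-\theta)=M_N(T)/\I+o_\PP(1).
\end{equation}

Let $Y$ be a bounded random variable, and write the brackets of $\E(Y|\F_t)$ with $B_j$ as $\int y_j\,dt$, so that $\E\sum_j\int y_j^2dt<\infty$. The process $Q_j$ does not depend on $N\geq|j|$. Treating finitely many modes separately and using the Cauchy--Schwarz inequality for the rest, we get $r_N^{-1}\int|\sum_jQ_jy_j|dt\to0$ in probability.

Let $U_N$ be $\exp(i\lambda M_N+\lambda^2\langle M_N\rangle/2)$, stopped when $\langle M_N\rangle$ reaches $A$. It is a bounded martingale, and integration by parts with dominated convergence gives $\E[U_N(T)Y]\to\E Y$. Take $Y=Y'e^{-\lambda^2\I/2}\mathbf 1_{\{\I<A\}}$ with $Y'$ bounded, and let $A\to\infty$. We obtain $\E[Y'e^{i\lambda M_N(T)}]\to\E[Y'e^{-\lambda^2\I/2}]$. Thus $M_N(T)\to\sqrt\I\,\xi$ stably.
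\end{proof}

\begin{corollary}
Under the same assumptions, $\|P_NF^N\|_*(\widehat\theta_N-\theta)$ is asymptotically standard normal. The normalization depends only on the observations.
\end{corollary}

\begin{proof}
Combine Theorem \ref{clt} with \eqref{E2} and \eqref{E3}.
\end{proof}

\begin{theorem}\label{lower}
Let $H\geq3/4$ and let $f$ jump at $0$. Let $w\geq0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For every $\theta$ and all estimators $\widetilde\theta_N$ based on $P_Nu$,
$$
\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{|\vartheta-\theta|\le A/r_N}\E^\vartheta w\big(r_N(\widetilde\theta_N-\vartheta)\big)\geq\E^\theta w\big(\xi/\sqrt\I\big).
$$
Equality holds for $\widehat\theta_N$.
\end{theorem}

\begin{proof}
The estimators are functions of $u^\circ$. By Lemma \ref{lik} we may compute their risks under the measures $\Pi_N^\vartheta$, normalized to have mass one. The log-likelihood ratio between $\theta+a/r_N$ and $\theta$ is then $aM_N^\circ-a^2I_N^\circ/2+o(1)$, uniformly for bounded $a$, where
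$$
M_N^\circ=r_N^{-1}\int_0^T(Q^\circ,dZ-\theta Q^\circ dt),\qquad I_N^\circ=r_N^{-2}\int_0^T\|Q^\circ\|^2dt .
$$
By \eqref{E1} and \eqref{E3}, $M_N^\circ=M_N(T)+o_\PP(1)$ and $I_N^\circ=\I+o_\PP(1)$. So $(M_N^\circ,I_N^\circ)\to(\sqrt\I\xi,\I)$ in distribution, with $\I>0$.

These properties define local asymptotic mixed normality. For any such sequence of experiments, the minimax theorem of H\'ajek, Le Cam and Jeganathan (\cite{Je}, \cite[Chapter 6]{LY}) asserts the stated inequality. By \eqref{lin} and Le Cam's third lemma, $r_N(\widehat\theta_N-\vartheta_N)$ has the same limit law under $\vartheta_N=\theta+a_N/r_N$ for every convergent sequence $a_N$. This gives equality.
\end{proof}

Theorem \ref{main} is now reduced to \eqref{E0}--\eqref{E3} and the positivity of $\I$. Note that $\kappa$ increases from $0$ to $1/6$ as $H$ goes from $3/4$ to $1$. Unlike \cite{CLP}, we have not proved almost sure convergence of the estimator. The corresponding bounds in higher dimensions, and for unknown $H$, are also left open.

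\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

Lemma \ref{A1} proves \eqref{E0}--\eqref{E2}. The remaining lemmas identify $\I$.

\begin{lemma}\label{A1}
Estimate \eqref{E0} holds for $1/2<H<1$. For $H\geq3/4$, we have $\E|P_N\Phi|_s^2\le Cr_N^2$ for $\Phi=F,F^N,F^\circ$, and \eqref{E1}, \eqref{E2} hold.
\end{lemma}

\begin{proof}
Take $\nu<1$ close to $1$ and put $\Omega_N(h)=h+h^\alpha\min(1,Nh^\alpha)^\nu$. For $H\geq3/4$ we claim that
\begin{equation}\label{inc}
\begin{aligned}
\E\int_\R\|P_N\Delta_h\Phi\|^2dt&\le C\Omega_N(h),\\
\E\int_\R\|P_N(F-F^N)\|^2dt&\le C\Omega_N(N^{-2}),\\
\E\int_\R\|P_N(F-F^\circ)\|^2dt&\le C\Omega_N(N^{-3/(2\alpha)}).
\end{aligned}
\end{equation}
In each line let $h$ be the argument of $\Omega_N$. The left sides are bounded, so we may assume $h\le T$. Times outside $[h,T-h]$ contribute at most $Ch$.

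At the other times we have a difference $f(U')-f(U)$, where $U$ is $P_M$ applied to a process of the form \eqref{mild} at time $t$. Here $M=N$ for the increments of $F^N$, and $M=\infty$ otherwise. Put
$$
n(t)=\min(M,\lceil t^{-1/2}\rceil),\qquad \rho(t)^2=t^{2H}n(t)\asymp\sum_{|j|\le M}d_j(t).
$$
With $z=(h/t)^\alpha$, Lemma \ref{var} gives in all cases
$$
|U'(x)-U(x)|\le C\rho(h)(1+|\zeta_x|)\le Cz\rho(t)(1+|\zeta_x|).
$$
Thus $f_0$ contributes at most $Ch^{2\alpha}$. For a jump at $a$, the function $g=\mathbf 1_{\{U'>a\}}-\mathbf 1_{\{U>a\}}$ vanishes unless $|U-a|\le|U'-U|$. Lemma \ref{dens} and \eqref{ind} give
\begin{equation}\label{one}
\E|g(x)|\le C(h/t)^\alpha .
\end{equation}
This holds for every $H$ and proves \eqref{E0}.

Next we use two points. For $|y|\le\pi$, the covariance matrix of $P_MX(t)$ at $x$ and $x+y$ has eigenvalues
$$
\frac12\sum_{|j|\le M}|1\pm e^{ijy}|^2\,\E X_j(t)^2 .
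$$
The larger is at least $c\rho(t)^2$. To bound the smaller, write $n=n(t)$ and choose an integer $1\le l\le n$ with $|1-e^{ily}|\geq c\min(1,n|y|)$. Then use
$$
|1\pm e^{ijy}|+|1\pm e^{i(j+l)y}|\geq|1-e^{ily}|,\qquad -n\le j\le0 .
$$
Since $\E X_j(t)^2\geq ct^{2H}$ for $|j|\le n$, the smaller eigenvalue is at least $c\rho(t)^2\min(1,n|y|)^2$. By Lemma \ref{dens}, $\E|g(x)g(x+y)|\le Cz^2/\min(1,n|y|)$. Interpolating with \eqref{one},
$$
\E|g(x)g(x+y)|\le Cz^{1+\nu}\big(1+(n|y|)^{-\nu}\big).
$$
Let $K_N$ be the Fej\'er kernel with coefficients $(1-|j|/2N)_+$. Then $\|P_Ng\|^2\le2(K_N*g,g)$ and $\int K_N(y)|y|^{-\nu}dy\le CN^\nu$. Since $N/n\le1+N\sqrt t$,
$$
\E\|P_Ng\|^2\le C(h/t)^{\alpha(1+\nu)}\big(1+(N\sqrt t)^\nu\big).
$$
Because $\alpha+\nu(\alpha-1/2)<1$, the integral over $[h,T]$ is at most $C(h+N^\nu h^{\alpha(1+\nu)})$. Together with \eqref{one}, this proves \eqref{inc}.

Fix a small $\eta>0$. Integrating the first line of \eqref{inc} in $h$ gives
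$$
\E|P_N\Phi|_s^2\le Cr_N^2,\qquad\E|P_N\Phi|_{s+\eta}^2\le CN^{2\kappa+2\eta/\alpha}.
$$
Let $\Psi$ be $P_N(F-F^\circ)$ or $P_N(F-F^N)$, and let $h_0$ be the corresponding argument of $\Omega_N$. The process $\Psi$ is bounded, so \eqref{inc} implies $\E\|\Psi\|^2_{L_p}\to0$. It also implies $\E\int\|\Delta_h\Psi\|^2dt\le C\Omega_N(\min(h,h_0))$, whence
$$
\E|\Psi|_r^2\le Ch_0^{-2r}\big(h_0+N^\nu h_0^{\alpha(1+\nu)}\big),\qquad r\in\{s,s-\eta\}.
$$
For $h_0=N^{-3/(2\alpha)}$ and $r=s$, the first term tends to zero. The exponent of $N$ in the second approaches $1-3/(4\alpha)<0$ as $\nu\to1$. With \eqref{norm}, this proves \eqref{E1}.

For $h_0=N^{-2}$, the bound is $CN^{(2\alpha-1)(1-\nu)-4(s-r)}$. Therefore $|\Psi|_s=o_\PP(r_N)$, and
$$
|P_NF^N|_{s+\eta}|\Psi|_{s-\eta}=O_\PP\big(N^{\kappa-(2\alpha-1)(\eta/\alpha-(1-\nu)/2)}\big)=o_\PP(r_N)
$$
for $\nu$ close to $1$. When $H=3/4$, both quantities are $O_\PP(1)$. Now \eqref{E2} follows from \eqref{norm} and \eqref{bil}.
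\end{proof}

\begin{lemma}\label{A2}
As $h\to0$, $h^{-2\alpha}\E|\Delta_hX(t,x)|^2\to v^2$, uniformly for $t$ bounded away from zero. For $h\le\varepsilon\le t$,
$$
\E\big|\E(\Delta_hX(t,x)|\F_{t-\varepsilon})\big|^2\le Ch^{2\alpha}(h/\varepsilon)^{2-2H}.
$$
\end{lemma}

\begin{proof}
The mode $j=0$ contributes $h^{2H}=o(h^{2\alpha})$ to the variance. The sum of the others differs from its stationary version by a process that is smooth for $t>0$. The stationary version has spectral density
$$
\frac{\gamma(H)}{2\pi}\sum_{j\neq0}\frac{|\omega|^{1-2H}}{\omega^2+j^4}\le\frac{\gamma(H)}{2\sqrt2}|\omega|^{-1-2\alpha},
$$
with asymptotic equality as $|\omega|\to\infty$. The first claim follows from \eqref{gam}.

For the second, split $\varphi_j$ from Lemma \ref{var} at $t-\varepsilon/2$. By \eqref{MMV}, the early parts contribute at most $Ch^2\sum|j|^{4-4H}e^{-j^2\varepsilon}\le Ch^2\varepsilon^{2\alpha-2}$. By \eqref{MvN}, the conditional means of the late parts contribute at most $C\varepsilon^{2H-2}\sum\|\varphi_j\|_{L_1}^2\le C\varepsilon^{2H-2}h^{3/2}$.
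\end{proof}

\begin{lemma}
For $H>3/4$, \eqref{E3} holds, and $\I>0$ almost surely if $f$ jumps at $0$.
\end{lemma}

\begin{proof}
By \eqref{norm}, we need the limit of
\begin{equation}\label{scal}
N^{-2\kappa}|P_NF|_s^2=\int_0^\infty\lambda^{-1-2s}\int_\R N\|P_N\Delta_hF\|^2dt\,d\lambda,\qquad h=\lambda N^{-1/\alpha}.
\end{equation}

\emph{Step 1: truncation.} By \eqref{inc}, the inner integral has mean at most $C\min(\lambda,\lambda^\alpha)$, and $\alpha<2s<1$. So we may restrict $\lambda$ to a compact subset of $(0,\infty)$, with an error whose mean is small uniformly in $N$. By \eqref{one}, we may then restrict $t$ to a compact subset of $(0,T)$. Since $Nh^{2\alpha}\to0$, we may also drop $f_0$.

Let $g$ be the remaining part of $\Delta_hF$. Take a continuous function $0\le\chi(p,z)\le1$, compactly supported in $\{p\neq0\}$ and equal to $1$ for $1/A\le|p|\le A$, $|z|\le A$. Put $\widetilde g=g\,\chi(u_x,h^{-\alpha}\Delta_hu)$. Then
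$$
N\E\|g-\widetilde g\|^2\le C/A .
$$
For the set $|u_x|<1/A$ this is Lemma \ref{dens} applied to $(u,u_x)$. For the rest, use the exponential weight in that lemma and $|u_x|+h^{-\alpha}|\Delta_hu|\le C(1+|\zeta|+|\zeta'|)$. By the triangle inequality, it suffices to treat $\widetilde g$ and then remove the truncations.

\emph{Step 2: level points.} Fix a path. Since $u_x$ is uniformly continuous, the points where $u(t,x)\in\{a_i\}$ and $|u_x(t,x)|\geq c$ are separated, and bounded in number, uniformly in $t$. The support of $\widetilde g$ lies within $O(h^\alpha)$ of such points. Over this distance, $u_x$ and $h^{-\alpha}\Delta_hu$ change by $o(1)$. So near such a point $x$, the function $\widetilde g$ is carried by an interval of length $|\Delta_hu(t,x)/u_x(t,x)|+o(h^\alpha)$, on which it equals $\pm b_i\chi+o(1)$, with $\chi$ evaluated at $x$.

For an interval $J$ of length $|l|/N$, a Riemann sum gives, locally uniformly in $l$,
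$$
N\|P_N\mathbf 1_J\|^2\to\psi(l):=\frac1{4\pi^2}\int_{-1}^1\frac{|e^{iyl}-1|^2}{y^2}\,dy .
$$
For two separated intervals, $(P_N\mathbf 1_J,\mathbf 1_{J'})=O(N^{-2})$, because the Dirichlet kernel is bounded away from its peak. With $\phi(p,z)=\chi(p,z)^2\psi(\lambda^\alpha z/p)$ we obtain, uniformly in $t$ and $\lambda$,
$$
N\|P_N\widetilde g\|^2=\sum_ib_i^2\sum_{x:\,u(t,x)=a_i}\phi\big(u_x(t,x),h^{-\alpha}\Delta_hu(t,x)\big)+o(1).
$$
These sums are bounded by one finite random variable, so convergence in probability can be integrated in $t$ and $\lambda$.

\emph{Step 3: averaging.} Fix a level $a$ and put $\phi^0(p,z)=\phi(p,z)-\E\phi(p,v\xi)$. Let $S_h(t)$ be the inner sum above with $\phi^0$ in place of $\phi$. We show that $\int S_h\,dt\to0$ in probability.

Let $\varepsilon=h^{1-\delta}$ with $\delta>0$ small, and $m(y)=\E(\Delta_hX(t,y)|\F_{t-\varepsilon})$. Let $\xi_h(t,y)$ be $\Delta_hX(t,y)-m(y)$, normalized to variance one. This field is independent of $\F_{t-\varepsilon}$. Define
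$$
S_h'(t)=\sum_{y:\,u(t-\varepsilon,y)=a}\phi^0\big(u_x(t-\varepsilon,y),v\xi_h(t,y)\big).
$$
Between $t-\varepsilon$ and $t$, the relevant level points move by $O(\varepsilon^{\alpha'})$ for every $\alpha'<\alpha$. Since $\sup_x|\Delta_hu_x|=O(h^c)$, this changes $\Delta_hu$ by $o(h^\alpha)$ when $\delta$ is small. Next, $\sup_x|\Delta_hV|=o(h^\alpha)$. Finally, $\sup_y|m(y)|=o_\PP(h^\alpha)$: use Lemma \ref{A2} and Gaussian tails on a grid of mesh $h^2$, and $\E\|m'\|^2\le C$ between the grid points. With the variance limit in Lemma \ref{A2}, these facts give $S_h(t)-S_h'(t)\to0$ in probability.

Set $S'_h(t)$ to zero when more than $n$ level points at time $t-\varepsilon$ have slope at least $c$ in absolute value. For large $n$ this changes nothing outside an event of small probability. The result is bounded, $\F_{t+h}$-measurable, and centered given $\F_{t-\varepsilon}$. The second moment of its time integral is therefore $O(\varepsilon+h)$, which proves the claim.

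\emph{Step 4: the limit.} Remove the truncations by monotone convergence. By \eqref{gam},
$$
\int_0^\infty\lambda^{-1-2s}\psi(\lambda^\alpha l)\,d\lambda=\frac{|l|^{2\sigma}}{4\pi\alpha\kappa\,\gamma(\sigma)} .
$$
Bulinskaya's lemma \cite[Chapter 1]{AW} states that a $C^1$ process with uniformly bounded one-dimensional densities almost surely has no critical point at a given level. By Lemma \ref{dens}, it applies to $u(t,\cdot)$ for each $t>0$. Taking $l=v\xi/u_x$, we conclude that \eqref{scal} tends to $\I/\beta^2$. Fatou's lemma gives $\E\I<\infty$.

If $u(t,\cdot)$ has no zero, then $|u_j(t)|\le\sqrt2|u_0(t)|$ for all $j$. But $u_j(t)=X_j(t)+O(t)$, and the $X_j(t)$ with $|j|\le t^{-1/2}$ are independent with variances comparable to $t^{2H}$. So the probability of having no zero tends to $0$ as $t\to0$. By Fubini's theorem, zeros almost surely exist on a set of times of positive measure. Hence $\I>0$ if some $a_i=0$.
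\end{proof}

\begin{lemma}
For $H=3/4$ and every $a$, the limit
\begin{equation}\label{loc}
L(a)=\lim_{\delta\to0}\frac1{2\delta}\int_0^T\!\!\int_{\mathbb T}\mathbf 1\{|u(t,x)-a|\le\delta\}\frac{dx}{2\pi}\,dt
\end{equation}
exists in $L_1(\PP)$. Moreover, $L(0)>0$ almost surely, and \eqref{E3} holds.
\end{lemma}

\begin{proof}
Here $\alpha=1/2$ and $s=1/4$.

\emph{Step 1: removing the projection.} For $|y|\le1/N$, Lemma \ref{var} gives $|u(t,x+y)-u(t,x)|\le CN^{-1}\sqrt{\log N}(1+|\zeta|)$. Arguing as for \eqref{one},
$$
\E\int\|(I-P_N)F\|^2dt\le CN\int_0^{1/N}\E\int\|F(t,\cdot+y)-F(t)\|^2dt\,dy\le\frac{C\sqrt{\log N}}N .
$$
By \eqref{inc}, the lags $h<N^{-2}$ and $h>1$ contribute $O_\PP(1)$ to $|P_NF|_s^2$. Therefore
$$
|P_NF|_s^2=\int_{N^{-2}}^1h^{-3/2}\int\|\Delta_hF\|^2dt\,dh+O_\PP(\sqrt{\log N}).
$$
By \eqref{norm}, it suffices to prove that
\begin{equation}\label{cross}
h^{-1/2}\int\|\Delta_hF\|^2dt\to\E|v\xi|\sum_ib_i^2L(a_i)\quad\text{in }L_1(\PP).
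\end{equation}
The part $f_0$, the simultaneous crossings of two levels, and the times within $h$ of $0$ or $T$ are negligible here.

\emph{Step 2: crossings.} Fix $a$. For $\sqrt h/2\le\delta\le\sqrt h$ put
$$
J_1=h^{-1/2}|\Delta_h\mathbf 1_{\{u>a\}}|,\qquad J_2=(2\delta)^{-1}\mathbf 1_{\{|u-a|\le\delta\}} .
$$
Both have mean at most $Ct^{-1/2}$, so it is enough to work on windows $t\in[\tau,2\tau]$. Write $h=\varrho\tau$ with $\varrho$ small, and put $\varepsilon=\varrho^{3/4}\tau$, $\varepsilon'=\varrho^{7/8}\tau$.

Let $\xi_1$ and $\xi_2$ be the increments of the martingale $\E(X(t,x)|\F_r)$ over $[t-\varepsilon,t-\varepsilon']$ and $[t-\varepsilon',t]$. Let $\xi_3=\Delta_hX-\E(\Delta_hX|\F_{t-\varepsilon'})$. By Lemmas \ref{var} and \ref{A2},
$$
u-a=m+\xi_1+\xi_2+O(\sqrt h\varrho^c),\qquad\Delta_hu=\xi_3+O\big(\sqrt h\varrho^c(1+|\zeta|)\big),
$$
where $m$ is $\F_{t-\varepsilon}$-measurable. Let $J_1',J_2'$ be obtained by dropping the error terms. An indicator changes only if $u(t,x)$ or $u(t+h,x)$ lies within the error of $a$ or $a\pm\delta$. Lemma \ref{dens} gives $\E|J_i-J_i'|\le C\tau^{-1/2}\varrho^c$.

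The variable $\xi_1$ is independent of $\F_{t-\varepsilon}$ and $(\xi_2,\xi_3)$ jointly, and its variance is comparable to $\varepsilon$. Its density $p$ satisfies
$$
|p(m+y)-p(m)|\le C\frac{|y|}{\sqrt\varepsilon}\,e^{|y|/\sqrt\varepsilon}\,\bar p(m),\qquad\bar p(m)=\varepsilon^{-1/2}e^{-|m|/\sqrt\varepsilon}.
$$
Integrating first over $\xi_1$, we find
$$
\E(J_i'|\F_{t-\varepsilon})=k_i\,p(m)+O(\varrho^c)\bar p(m),\qquad k_1=h^{-1/2}\E|\xi_3|,\quad k_2=1 .
$$
Since $|u-a-m|\le C\sqrt\varepsilon(1+|\zeta|)$, Lemma \ref{dens} gives $\E\bar p(m)\le C\tau^{-1/2}$.

The variables $J_i'-\E(J_i'|\F_{t-\varepsilon})$ have variance at most $C(h\tau)^{-1/2}$ and are uncorrelated at time lags above $2\varepsilon$. Their integral over the window has standard deviation at most $C\sqrt\tau\varrho^{1/8}$. Altogether, integrating over the window and the circle,
\begin{equation}\label{win}
\E\Big|\iint\big(J_i-k_i\,p(m)\big)\Big|\le C\sqrt\tau\,\varrho^c,\qquad i=1,2 .
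\end{equation}
The term $p(m)$ does not depend on $\delta\in[\sqrt h/2,\sqrt h]$. Summing over dyadic scales, we see that $\iint J_2$ converges in $L_1(\PP)$ and is within $C\sqrt\tau\varrho^c$ of its limit. This proves \eqref{loc}. Since $k_1\to\E|v\xi|$ by Lemma \ref{A2}, \eqref{win} also proves \eqref{cross}.

\emph{Step 3: positivity.} Take $a=0$ and $\delta=\sqrt{\varrho\tau}$, keep $\varrho$ fixed, and let $\tau\to0$. Eventually $|V|\le\delta/2$ on the window. Let $\mu_t$ be the measure of $\{x:|X(t,x)|\le\delta/2\}$. Then $\E\mu_t\geq c\sqrt\varrho$. The covariance of indicator functions of two jointly normal variables is at most the absolute value of their correlation. Parseval's identity therefore gives
$$
\mathrm{Var}\,\mu_t\le C\Big(\sum_jd_j(t)^2\Big)^{1/2}\Big/\sum_jd_j(t)\le Ct^{1/4}.
$$
So $\iint J_2\geq c\sqrt\tau$ with probability tending to one, where $c$ does not depend on $\varrho$. Markov's inequality and the error bound of Step 2 yield $\PP(L(0)=0)\le C\varrho^c$. It remains to let $\varrho\to0$.
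\end{proof}

\end{document}
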